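\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sol}{\mathcal{Y}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\sO}{O^{\sim}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{Hermite normal forms of matrices of differential operators:\\
a fast randomized algorithm and sharp size bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mb F$ be a nonsingular $n\times n$ matrix of linear differential operators with polynomial coefficients over a field $\K$ of characteristic zero. Suppose that it has order at most $d$ and degree at most $e$, where $e\ge d\ge1$. We give a Monte Carlo algorithm that computes the Hermite normal form of $\mb F$ in $\sO(n^4d^2e)$ operations in $\K$, and the unimodular multiplier in $\sO(n^5d^2e)$ operations. For $n\ge2$ we prove that, up to logarithmic factors, these are the worst-case dense sizes of the two outputs. The previous bound, for a Las Vegas algorithm, was $\sO(n^7d^3e)$. Under the same assumptions, the greatest common right divisor and least common left multiple of two operators are obtained with their cofactors in $\sO(d^2e)$ operations instead of $\sO(d^\omega e)$. Here $\omega$ is the exponent of matrix multiplication, and the new bounds use only the known inequality $\omega<5/2$.
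\end{abstract}

\section{Introduction}

Let $\K$ be a field of characteristic zero, and let $\D=\K(x)[\partial]$ be the ring of linear differential operators, with $\partial f=f\partial+f'$. A matrix $\mb F\in\D^{n\times n}$ is nonsingular if its rows are independent over $\D$. In that case exactly one $\mb U\in\mathrm{GL}_n(\D)$ makes
\[
\mb U\mb F=\mb H=\begin{bmatrix}h_{11}&h_{12}&\cdots&h_{1n}\\&h_{22}&\cdots&h_{2n}\\&&\ddots&\vdots\\&&&h_{nn}\end{bmatrix}
\]
triangular with every $h_{jj}$ monic and $\ord h_{ij}<\ord h_{jj}$ for $i<j$. This is the (row) Hermite normal form of $\mb F$. It reduces a differential system to a sequence of scalar equations. For $n=2$ it already contains the greatest common right divisor (GCRD) and the least common left multiple (LCLM) of two operators.

For matrices of ordinary polynomials, Gupta and Storjohann \cite{GS11}, Zhou and Labahn \cite{ZL16} and Labahn, Neiger and Zhou \cite{LNZ17} brought the cost of the Hermite form down to that of a matrix product, up to logarithmic factors. Zhou and Labahn end their paper by asking for fast normal form algorithms for differential operators.

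Suppose that $\mb F$ has order at most $d$ and polynomial coefficients of degree at most $e$. Giesbrecht and Kim \cite{GK13} showed that the coefficients of $\mb H$ and $\mb U$ have degree $O(n^2de)$. This gives sizes $O(n^4d^2e)$ and $O(n^5d^2e)$, and they left open whether their bounds are tight. They compute both matrices in $\sO(n^9d^4e)$ operations deterministically, or in $\sO(n^7d^3e)$ by a Las Vegas algorithm. Fast matrix multiplication would lower these costs. However, their linear systems have dimension about $n^2d$, and the best general solvers take $\sO(n^{2\omega}d^\omega e)$ operations for a single one. For two operators, the algorithms of Bostan, Chyzak, Li and Salvy \cite{BCLS12} and van der Hoeven \cite{vdH16} cost $\sO(d^\omega e)$, while the LCLM generically has size $\Theta(d^2e)$.

In this subject an algorithm is usually called quasi-optimal if its cost would match the output size were $\omega$ equal to $2$ \cite{BCP13}. The convention is natural, because multiplying operators of equal order and degree is equivalent to multiplying matrices \cite{BCL08}. Even the product of an input operator by its LCLM cofactor takes $\sO(d^\omega e)$ operations by fast operator multiplication \cite{BBH12}. To reach the output size itself, we must avoid such products at the full size of the answer.

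In this paper we reach the worst-case output size whenever $e\ge d\ge1$. We give a Monte Carlo algorithm that computes $\mb H$ in $\sO(n^4d^2e)$ operations in $\K$, and $\mb U$ in $\sO(n^5d^2e)$ operations (Theorem~\ref{thm:main}). It applies to every nonsingular $\mb F$, with no assumption of genericity. We show that the two size bounds are attained for all $n\ge2$ (Theorem~\ref{thm:size}). As a consequence the GCRD and LCLM cost $\sO(d^2e)$ (Corollary~\ref{cor:gcd}). If $e<d$, the costs hold with $e$ replaced by $d$, and we make no claim of optimality.

As in \cite{GS11,ZL16}, we first find the orders of the diagonal entries. The same step gives a short Taylor expansion of $\mb H$. We then double the precision repeatedly. From an expansion with $5k$ terms we recover exact equations of degree at most $k$, whose orders are slightly larger than those of $\mb H$. The excess in order is so small that removing it, to $10k$ terms, is affordable even one vector at a time. To ensure that equations guessed from so few terms are true, we carry along one random combination of the columns of $\mb U$. The cyclic vector theorem then excludes false equations.

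Several ingredients have earlier sources. Trading order for degree is the idea behind order--degree curves \cite{BCLS12,CJKS13,Gai26}. Recovering an operator from its series solutions by halving is due to van der Hoeven \cite{vdH16}. Villard \cite{Vil18} reconstructs a small matrix fraction from a short expansion to compute generic bivariate resultants; see \cite{BNP26} for related work on commutative Hermite forms. Our proof of exactness follows the pattern of Shidlovskii's lemma \cite{Shi89}, and our projections serve the same purpose as those of \cite{EGGSV07}.

Section~\ref{sec:prelim} collects bounds and basic tools. Section~\ref{sec:diag} finds the diagonal orders and the first expansion, and Section~\ref{sec:hnf} computes the Hermite form. Section~\ref{sec:size} proves the lower bounds on its size. We close with some open questions.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations in $\K$, and $\sO$ hides logarithmic factors. We fix $\omega\in(2,5/2]$ such that $p\times p$ matrices can be multiplied by a bilinear algorithm in $O(p^\omega)$ operations \cite{CW90}. Random elements are drawn uniformly and independently from a finite set $\R\subset\K$. Until the end of Section~\ref{sec:hnf}, $\mb F\in\K[x][\partial]^{n\times n}$ is nonsingular, of order at most $d$ and degree at most $e$, with $e\ge d\ge1$. We set
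\[
r=nd,\qquad N=12nre,\qquad \delta_j=\ord h_{jj}.
\]
Thus $r\le ne$, and our target cost for $\mb H$ is $\sO(nrN)$.

\subsection{Orders and Degrees}

A \emph{monomial} is a row $\partial^i\mb e_j$, where $\mb e_j$ is a unit row vector. We write a row of operators as a left linear combination of monomials and identify it with its vector of coefficients. Its \emph{support} is the set of monomials that occur. Degrees, poles and congruences modulo $x^k$ refer to the coefficients. The result of applying an operator matrix $\mb L$ to a matrix of functions $\mb Y$ is written $\mb L(\mb Y)$.

Bounds like the following are proved in \cite{GK13}. We include a short direct argument.

\begin{lem}\label{lem:orders}
\begin{enumerate}
\item[(a)] Every nonzero $\mb u\in\D^{1\times n}$ satisfies $\ord\mb u\le\ord(\mb u\mb F)+r-d$.
\item[(b)] The monomials of order less than $d$ span $\D^{1\times n}/\D^{1\times n}\mb F$ over $\K(x)$. Hence $\sum_j\delta_j\le r$ and $\ord\mb U\le2r-d$.
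\item[(c)] The coefficients of $\mb U$ and $\mb H$ can be written over a common denominator, with this denominator and all numerators of degree at most $2nre$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $s=\ord\mb u$ and $g=s+d-\ord(\mb u\mb F)$. The rows of order at most $s$, together with $\partial\mb u,\dots,\partial^g\mb u$, span a space of dimension $n(s+1)+g$ over $\K(x)$. Right multiplication by $\mb F$ maps it injectively into the rows of order at most $s+d$. Hence $g\le nd$.

(b) Choose $n$ independent rows of $\D^{1\times n}\mb F$, each of order at most $d$, with the least sum of orders. Their leading coefficient vectors are independent, since a dependency would let us lower one order. These rows therefore reduce any row to order less than $d$. The monomials $\partial^i\mb e_j$ with $i<\delta_j$ form a basis of the quotient, so $\sum_j\delta_j\le r$. Now apply (a) to the rows of $\mb U$.

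(c) Map a row $\mb u$ of order at most $2r-d$ to the coefficients of $\mb u\mb F$ at the monomials outside this basis. The map is injective and sends the rows of $\mb U$ to unit vectors. Its matrix has at most $2nr$ rows and degree at most $e$. The claim follows from Cramer's rule and $\mb H=\mb U\mb F$.
\end{proof}

\subsection{Kernel Bases, Order Bases and Operator Arithmetic}

We use two known facts about polynomial matrices.

\begin{thm}\label{thm:poly}
\begin{enumerate}
\item[(a)] {\rm\cite[Theorem 3.4]{ZLS12}} If the column degrees of a polynomial matrix are bounded by nonnegative integers with sum $\xi$, then it has a right kernel basis whose column degrees have sum at most $\xi$.
\item[(b)] {\rm\cite{GJV03}} Let $\mb A$ be a power series matrix with $O(m)$ rows and columns. A row reduced basis of the module of polynomial rows $\mb p$ with $\mb p\mb A\equiv0\bmod x^k$ can be computed in $\sO(m^\omega k)$ operations.
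\end{enumerate}
\end{thm}

The basis in (b) is called an \emph{order basis}. Since it is reduced, an element of the module of degree at most $\ell$ is a $\K[x]$-combination of the basis rows of degree at most $\ell$.

\begin{thm}[\cite{BBH12,vdH16}]\label{thm:mult}
Let $\ell\ge s\ge1$. Two $p\times p$ operator matrices of order at most $s$ and degree at most $\ell$ can be multiplied in $\sO(p^\omega s^{\omega-1}\ell)$ operations. One such matrix can be applied to a $p\times ps$ polynomial matrix of degree at most $\ell$ at the same cost.
\end{thm}
\begin{proof}
For $p=1$ the product is \cite[Theorem 1]{BBH12}. To apply an operator to $s$ polynomials, use Hermite evaluation and interpolation at $O(\ell/s)$ points. At each point the operator maps $2s$ Taylor coefficients of its argument to $s$ coefficients of the result. Each diagonal of the matrix of this map is a convolution, up to factorials. The matrix is thus built in $\sO(s^2)$ operations and applied to $s$ vectors in $O(s^\omega)$. Both tasks are bilinear over $\K$, so the general case reduces to $O(p^\omega)$ instances with $p=1$.
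\end{proof}

\subsection{Adjoining a Cyclic Column}

Let $\mb v\in\K[x][\partial]^{n\times1}$ have order less than $d$ and degree less than $r$. Call it \emph{cyclic} if $\mb F\D^{n\times1}+\mb v\D=\D^{n\times1}$. Put
\[
\mb G=[\,\mb F,\ \mb v\,],\qquad \mb Z=\mb U\mb G=[\,\mb H,\ \mb U\mb v\,],\qquad \I=\D^{1\times n}\mb G=\D^{1\times n}\mb Z .
\]
Our algorithm computes the rows $\mb Z_1,\dots,\mb Z_n$ of $\mb Z$.

\begin{lem}\label{lem:cyclic}
If the coefficients of $\mb v$ in $\K$ are drawn uniformly and independently from sets of size $|\R|$, then $\mb v$ is cyclic with probability at least $1-r/|\R|$. If $\mb v$ is cyclic, $0\ne Q\in\D$ and $Q\mb P\in\I$ for some $\mb P\in\D^{1\times(n+1)}$, then $\mb P\in\I$.
\end{lem}
\begin{proof}
The matrix $\mb F$ is invertible over the skew field of fractions of $\D$, so its adjoint is also nonsingular. Apply Lemma~\ref{lem:orders}(b) to the adjoint. The right module $\D^{n\times1}/\mb F\D^{n\times1}$ then has a basis over $\K(x)$ consisting of $\rho\le r$ columns $\mb e_j^T\partial^i$ with $i<d$. The cyclic vector theorem \cite{Cop36,CK02} states that, in any basis, a differential module of dimension $\rho$ over $\K(x)$ has a generator whose coordinates are polynomials of degree less than $\rho$. Hence a cyclic $\mb v$ of the prescribed shape exists. The determinant of the classes of $\mb v,\mb v\partial,\dots,\mb v\partial^{\rho-1}$ is therefore a nonzero polynomial of degree at most $r$ in the coefficients of $\mb v$. The Schwartz--Zippel lemma gives the probability.

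If $\mb v$ is cyclic, then $\mb G$ has a right inverse $\mb G^+$ over $\D$. From $Q\mb P=\mb u\mb G$ we get $\mb u=Q\mb P\mb G^+$. Cancelling $Q$ gives $\mb P=\mb P\mb G^+\mb G\in\I$.
\end{proof}

Set $\delta_{n+1}=3r$ and $\tau_{j,i}=\partial^{\delta_j+i}\mb e_j$. We work with two sets of monomials,
\[
B=\{\partial^i\mb e_j: j\le n+1,\ 0\le i<\delta_j\},\qquad C=\{\tau_{j,i}: j\le n,\ 0\le i\le r\}.
\]
We have $|B|\le4r$, and all monomials of $B\cup C$ have order less than $3r$. No nonzero element of $\I$ is supported on $B$, because $\mb H$ is in Hermite form. Lemma~\ref{lem:orders}(a) also gives the following.
\begin{equation}\label{eq:last}
\parbox{0.8\textwidth}{If the first $n$ entries of $\mb u\mb G$ have order at most $2r$, then $\mb u$ and the last entry $\mb u\mb v$ have order less than $3r$.}
\end{equation}
Thus each $\tau\in C$ has a unique row $\mb z_\tau\in\I$ such that $\mb z_\tau-\tau$ is supported on $B$. These rows are given by
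\begin{equation}\label{eq:rec}
\mb z_{\tau_{j,0}}=\mb Z_j,\qquad \mb z_{\tau_{j,i+1}}=\partial\mb z_{\tau_{j,i}}-\sum_{l=j}^n c_l\mb Z_l,
\end{equation}
where $c_l$ is the coefficient of $\tau_{l,0}$ in $\partial\mb z_{\tau_{j,i}}$.

We call the origin \emph{ordinary} if $\mb U$ has no pole at $x=0$. By \eqref{eq:last} and \eqref{eq:rec}, each $\mb z_\tau$ is then $\mb u\mb G$ for a row $\mb u$ of order less than $3r$ with no pole at $0$. The matrix $\mb U^{-1}$ has no pole there either, as it is the quotient of $\mb F$ by the monic triangular matrix $\mb H$. We assume that $\mb v$ is cyclic and that the origin is ordinary. Both will be arranged by random choices in Subsection~\ref{sub:alg}.

\subsection{Example}

\begin{exmp}\label{ex:1}
Write $y=1+x$, and take $n=2$ and $d=e=1$. For
\[
\mb F=\begin{bmatrix}\partial&-1\\-y&\partial\end{bmatrix}
\quad\text{we have}\quad
\mb U=\begin{bmatrix}0&-y^{-1}\\y&\partial-y^{-1}\end{bmatrix},\qquad
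\mb H=\begin{bmatrix}1&-y^{-1}\partial\\0&\partial^2-y^{-1}\partial-y\end{bmatrix}.
\]
The origin is ordinary and the column $\mb v=(1,0)^T$ is cyclic. The last column of $\mb Z$ is $(0,y)^T$, and $B=\{\mb e_2,\partial\mb e_2,\mb e_3,\dots,\partial^5\mb e_3\}$. The pole at $x=-1$ is created by the elimination and is not a singularity of the system. \qed
\end{exmp}

\section{Determining the Diagonal Orders and a First Approximation}\label{sec:diag}

In this section we compute the orders $\delta_j$ and an expansion of $\mb Z$ from truncated solutions of the system $\mb G$. For $t\ge0$, let $\Sol_t$ be the $\K$-space of polynomial columns $(\mb f,w)$, with $\mb f\in\K[x]^{n\times1}$ and $w\in\K[x]$, such that
\[
\deg\mb f<t+d,\qquad\deg w<3r,\qquad\mb F(\mb f)+\mb v(w)\equiv0\bmod x^t .
\]

\begin{lem}\label{lem:sol}
Every $\Sol_t$ has dimension $4r$. If $t\ge r$ and $t/d$ is a power of two, then a basis of $\Sol_t$ can be computed in $\sO(nr^{\omega-1}t)$ operations.
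\end{lem}
\begin{proof}
Since the origin is ordinary, $\mb F=\mb U^{-1}\mb H$ maps $\K[[x]]^{n\times1}$ onto itself. Terms of $\mb f$ of degree at least $t+d$ do not affect $\mb F(\mb f)\bmod x^t$. The $nt$ equations defining $\Sol_t$ are therefore independent, and its dimension is $n(t+d)+3r-nt=4r$.

Let $\mb Y$ be a basis of $\Sol_a$, let $\ell/d$ be a power of two, and put
\[
\mb E=x^{-a}\mb G(\mb Y)\bmod x^\ell,\qquad\mb F_a=x^{-a}\mb Fx^{a+d}.
\]
An element of $\Sol_{a+\ell}$ is uniquely of the form $\mb Yc+x^{a+d}(\mb f,0)$, where $c\in\K^{4r}$, $\deg\mb f<\ell$ and
\begin{equation}\label{eq:window}
\mb Ec+\mb F_a(\mb f)\equiv0\bmod x^\ell .
\end{equation}
From $a$, $\ell$ and $\mb E$ we compute a basis of the solutions of \eqref{eq:window}. We store it as a pair $(Q,\mb W)$, with $Q\in\K^{4r\times4r}$ and $\mb W\in\K[x]^{n\times4r}$.

For $\ell=d$, we solve $r$ linear equations in $5r$ unknowns. For $\ell>d$, a recursive call with $(a,\ell/2)$ returns $(Q_1,\mb W_1)$. A second call with $(a+\ell/2,\ell/2)$ and residual $x^{-\ell/2}(\mb EQ_1+\mb F_a(\mb W_1))\bmod x^{\ell/2}$ returns $(Q_2,\mb W_2)$. The result is $(Q_1Q_2,\ \mb W_1Q_2+x^{\ell/2}\mb W_2)$.

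If $\mb F=\sum_i\mb A_i\partial^i$, the coefficient of $\partial^l$ in $\mb F_a$ is
\[
\frac{x^l}{l!}\sum_{i=l}^d i!\,x^{d-i}\mb A_i\binom{a+d}{i-l}.
\]
These sums form a convolution, so $\mb F_a\bmod x^\ell$ costs $\sO(n^2d\ell)$. By Theorem~\ref{thm:mult}, applying it to $O(r)$ columns costs $\sO(nr^{\omega-1}\ell)$. This also bounds the cost of the products by $Q_1$ and $Q_2$, and of setting up and solving the base case. We start with $a=0$, $\ell=t$ and the monomial basis of $\Sol_0$, obtaining the first $\mb E$ from Theorem~\ref{thm:mult}. Each of the $O(\log t)$ levels of recursion costs $\sO(nr^{\omega-1}t)$.
\end{proof}

Note that the leading coefficient $\mb A_d$ is allowed to be singular.

\begin{lem}\label{lem:profile}
From a basis $\mb Y$ of $\Sol_t$ with $t>3r$, the orders $\delta_j$ can be found in $O(nr^\omega)$ operations. Within this cost we also find a submatrix $\mb Y_0$ of $|B|$ columns for which the matrix with rows $b(\mb Y_0)$, $b\in B$, is invertible at $x=0$.
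\end{lem}
\begin{proof}
List the monomials $\partial^i\mb e_{n+1}$ with $i<3r$, followed by $\mb e_j,\partial\mb e_j,\dots,\partial^r\mb e_j$ for $j=n,n-1,\dots,1$. Let $J$ be the constant matrix whose rows are the values $\tau(\mb Y)(0)$ for $\tau$ in this list. We claim that its row rank profile is $B$.

Choose any $w$ of degree less than $3r$. The monic triangular system $\mb H(\mb f)=-(\mb U\mb v)(w)$ has a power series solution with any prescribed values $f_j^{(i)}(0)$, $i<\delta_j$. Truncating $\mb f$ gives an element of $\Sol_t$. Hence the rows of $J$ indexed by $B$ are independent.

Any other monomial $\tau$ in the list belongs to $C$. Writing $\mb z_\tau=\mb u\mb G$, we obtain
\begin{equation}\label{eq:kill}
\mb z_\tau(\mb Y)\equiv0\bmod x^{t-3r}.
\end{equation}
By \eqref{eq:rec}, the other monomials of $\mb z_\tau$ precede $\tau$ in the list. So row $\tau$ of $J$ depends on earlier rows, which proves the claim. Finally, $J$ has $O(nr)$ rows and $4r$ columns, so the required rank profiles cost $O(nr^\omega)$.
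\end{proof}

The next lemma is a matrix version of the method of \cite{vdH16}. Write $W_s(\mb Y)$ for the matrix obtained by stacking $\mb Y,\mb Y',\dots,\mb Y^{(s-1)}$.

\begin{lem}\label{lem:ann}
Let $\mb Y\in\K[[x]]^{p\times ps}$, with $W_s(\mb Y)$ invertible at $0$. There is a unique $p\times p$ operator matrix $\mb L=\mb I\partial^s+(\text{lower orders})$ over $\K[[x]]$ with $\mb L(\mb Y)=0$. For $\ell\ge s$, we can compute $\mb L\bmod x^\ell$ from $\mb Y\bmod x^{\ell+s}$ in $\sO(p^\omega s^{\omega-1}\ell)$ operations.
\end{lem}
\begin{proof}
Existence and uniqueness follow from the invertibility of $W_s(\mb Y)$. For $s=1$ we have $\mb L=\mb I\partial-\mb Y'\mb Y^{-1}$. Otherwise split $s=s_1+s_2$ evenly. Choose $ps_1$ columns $\mb Y_1$ with $W_{s_1}(\mb Y_1)$ invertible at $0$, and let $\mb Y_2$ be the other columns. Compute the operator $\mb L_1$ of $\mb Y_1$ modulo $x^{\ell+s_2}$.

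The operators $\mb I\partial^i$ for $i<s_1$ and $\partial^i\mb L_1$ for $i<s_2$ come from $\mb I,\dots,\mb I\partial^{s-1}$ by a block unit triangular transformation. This transformation makes $W_s(\mb Y)$ block triangular, so $W_{s_2}(\mb L_1(\mb Y_2))$ is invertible at $0$. We know $\mb L_1(\mb Y_2)$ modulo $x^{\ell+s_2}$, and compute its operator $\mb L_2$ modulo $x^\ell$. Then $\mb L=\mb L_2\mb L_1$, and the available precisions determine this product modulo $x^\ell$. No precision in the recursion exceeds $\ell+s$, so Theorem~\ref{thm:mult} gives the cost.
\end{proof}

The orders $\delta_j$ may be very unequal. Following the expansion of high-degree entries in \cite{GS11,ZL16}, we cut them into pieces of length $d$.

\begin{thm}\label{thm:first}
Assume that the origin is ordinary, and let $\ell\ge r$. The orders $\delta_j$ and the expansion $\mb Z\bmod x^\ell$ can be computed deterministically in $\sO(nr^{\omega-1}\ell)$ operations.
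\end{thm}
\begin{proof}
Apply Lemmas~\ref{lem:sol} and \ref{lem:profile} with $\ell+3r\le t=O(\ell)$. For $j\le n$ there is a unique row $\tilde{\mb Z}_j$ over $\K[[x]]$ that annihilates $\mb Y_0$ and has $\tilde{\mb Z}_j-\tau_{j,0}$ supported on $B$. The row $\mb Z_j-\tilde{\mb Z}_j$ is supported on $B$, and by \eqref{eq:kill} it annihilates $\mb Y_0$ modulo $x^\ell$. Hence $\mb Z_j\equiv\tilde{\mb Z}_j\bmod x^\ell$.

For $j\le n+1$ put $n_j=\lfloor\delta_j/d\rfloor+1$ and $s_j=dn_j-\delta_j$. Let $p=\sum_jn_j\le6n$. Replace row $j$ of $\mb Y_0$ by an $s_j$-fold antiderivative, and append the columns $x^i\mb e_j^T$ for $0\le i<s_j$. Call the resulting rows $\mb g_1,\dots,\mb g_{n+1}$. They have length $pd$.

The square matrix with rows $\mb g_j^{(i)}$, $i<dn_j$, is invertible at $0$. Indeed, the rows with $i\ge s_j$ are the rows $b(\mb Y_0)$ followed by zeros. The other rows form an invertible matrix on the appended columns.

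Lemma~\ref{lem:ann} therefore applies, with $s=d$, to the $p$ rows $\mb g_j^{(ld)}$ with $l<n_j$. It gives the unique expression of each $\mb g_j^{(dn_j)}$ in the rows of that square matrix. For $j\le n$ the row $\tilde{\mb Z}_j$ gives such an expression too, so we can read off its coefficients. The cost is $\sO(n^\omega d^{\omega-1}\ell)=\sO(nr^{\omega-1}\ell)$.
\end{proof}

\section{Hermite Normal Form}\label{sec:hnf}

Rational reconstruction of $\mb Z$ would need about $N$ terms. Within our target cost, Theorem~\ref{thm:first} supplies about $N/\sqrt r$ terms. In this section we show how to double the precision in $\sO(nrN)$ operations.

\subsection{Exact Relations from Short Expansions}

For $\tau\in C$, let $\mb X_\tau\in\K[[x]]^{1\times|B|}$ be the vector of coefficients of $\mb z_\tau$ on $B$. For $S\subseteq C$, let $\mb X_S$ and $\mb Z_S$ be the matrices with rows $\mb X_\tau$ and $\mb z_\tau$, $\tau\in S$. Let $\theta$ be the map $f\mapsto(f-f(0))/x$, acting entrywise on power series. Define the space of \emph{tails}
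\[
T_S=\operatorname{span}_\K\{\theta^a\mb X_\tau:\tau\in S,\ a\ge1\}.
\]
It is a $\K[\theta]$-submodule of $T_C$ generated by $|S|$ elements. The next lemma is the reason for adjoining $\mb v$.

\begin{lem}\label{lem:tails}
We have $\dim_\K T_C\le N$. If $\mb f\in T_C$ and $\mb f\equiv0\bmod x^{13ne}$, then $\mb f=0$.
\end{lem}
\begin{proof}
Consider the polynomial matrix formed by the rows of $\partial^i\mb G$ for $0\le i\le5r-d$, with columns indexed by the monomials of order at most $5r$. The columns that come from $\mb F$ have degree at most $e$, and those that come from $\mb v$ have degree at most $r$. These bounds sum to $(5r+1)(ne+r)\le N$. By Theorem~\ref{thm:poly}(a), the matrix has a right kernel basis $\mb\Lambda$ whose column degrees $\lambda_c$ sum to at most $N$. By Lemma~\ref{lem:orders}(a), a row $\mb P$ of order at most $4r$ satisfies
\begin{equation}\label{eq:member}
\mb P\in\I\iff\mb P\mb\Lambda=0,
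\end{equation}
where on the right $\mb P$ stands for its coefficient vector.

In particular the rows $\mb\Lambda_B$ indexed by $B$ are independent, and $\mb\Lambda_\tau+\mb X_\tau\mb\Lambda_B=0$ for $\tau\in C$. For $a\ge1$ this gives
\[
x^a(\theta^a\mb X_\tau)\mb\Lambda_B=-\mb\Lambda_\tau-(\mb X_\tau\bmod x^a)\mb\Lambda_B .
\]
So entry $c$ of $(\theta^a\mb X_\tau)\mb\Lambda_B$ is a polynomial of degree less than $\lambda_c$. Multiplication by $\mb\Lambda_B$ thus embeds $T_C$ in a space of dimension $\sum_c\lambda_c\le N$.

Now let $\mb f\in T_C$ vanish modulo $x^{13ne}$. For large enough $k$ we can write $\mb f=\theta^{k+1}(\mb q\mb X_C)$, with $\mb q$ a polynomial row of degree at most $k$. Put $\hat{\mb P}=\mb q\mb Z_C\in\I$ and $\mb P=\hat{\mb P}\bmod x^{k+1}$. Then $\hat{\mb P}-\mb P$ is supported on $B$, with coefficient vector $x^{k+1}\mb f$.

For $0\le i\le r$, the row $\partial^i\mb P$ has order at most $4r$ and degree at most $k$. Since $r\le ne$, it is congruent to $\partial^i\hat{\mb P}$ modulo $x^{k+1+12ne}$. By \eqref{eq:member},
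\[
(\partial^i\mb P)\mb\Lambda\equiv0\bmod x^{k+1+12ne}.
\]
Entry $c$ on the left has degree at most $k+\lambda_c$, so it is zero whenever $\lambda_c\le12ne$. Fewer than $N/(12ne)=r$ columns have larger degree. The $r+1$ rows $(\partial^i\mb P)\mb\Lambda$ are therefore dependent over $\K(x)$.

By \eqref{eq:member} again, $Q\mb P\in\I$ for some nonzero $Q\in\D$. Lemma~\ref{lem:cyclic} gives $\mb P\in\I$. Then $\hat{\mb P}-\mb P$ is an element of $\I$ supported on $B$, and so $\mb f=0$.
\end{proof}

\subsection{Reducing the Number of Columns}

In the next three subsections $k$ is an integer with
\[
k_0:=13ne\lceil\sqrt r\,\rceil\le k\le2N,\qquad\text{and}\qquad m=\lceil N/k\rceil .
\]
Then $m\le\lceil\sqrt r\,\rceil\le r\le k$, and
\begin{equation}\label{eq:budget}
mk=O(N),\qquad m^3k=O(rN).
\end{equation}

The matrix $\mb X_S$ has $\beta=|B|$ columns, too many for an order basis computation. We reduce this number to $2m+2$. Let $\mb V$ be the constant $\beta\times(2m+2)$ matrix with entries
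\begin{equation}\label{eq:V}
V_{j,i}=c_j\zeta_j^{\,i}+\bar c_j\bar\zeta_j^{\,i},\qquad 1\le j\le\beta,\quad0\le i\le2m+1,
\end{equation}
where the $4\beta$ parameters are drawn from $\R$. For a constant row $f$, the product $f\mb V$ consists of the first $2m+2$ coefficients of
\[
\sum_jf_j\Bigl(\frac{c_j}{1-\zeta_jz}+\frac{\bar c_j}{1-\bar\zeta_jz}\Bigr).
\]
Adding the fractions along a binary tree computes it in $\sO(r)$ operations.

\begin{lem}\label{lem:proj}
Let $S\subseteq C$ with $|S|\le m$. With probability at least $1-(2m+2)N/|\R|$, the map $\mb f\mapsto\mb f\mb V\bmod x^{3k}$ is injective on $T_S$.
\end{lem}
\begin{proof}
The minors of size $\dim T_S$ of this map have degree at most $(2m+2)N$ in the parameters. By the Schwartz--Zippel lemma it suffices to find one good choice of parameters.

\emph{Step 1.} Let $\mb V_0$ be any constant matrix of the same dimensions as $\mb V$. We construct a row $w$ of the form \eqref{eq:V} and a linear map
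$\phi:(\K[x]/x^{3k})^{1\times(2m+2)}\to\K[x]/x^k$ such that
\begin{equation}\label{eq:phi}
\phi(\mb f\mb V_0)=0\quad(\mb f\in T_S),\qquad\phi(gw)=g\bmod x^k\quad(g\in\K[[x]]).
\end{equation}

Let $\mathcal A$ be the module of rows $\mb p\in\K[\theta]^{1\times(2m+2)}$ with $\sum_ip_i(\theta)g_i=0$ for all $\mb g\in T_S\mb V_0$. Pairing $\mb p$ and $\mb g$ by the constant term of this sum identifies $\K[\theta]^{1\times(2m+2)}/\mathcal A$ with the dual of $T_S\mb V_0$. A matrix is similar to its transpose, so this quotient is isomorphic to $T_S\mb V_0$ as a $\K[\theta]$-module. It has dimension at most $N$ and is generated by $m$ elements.

Consequently a reduced basis of $\mathcal A$ is a square matrix whose row degrees sum to at most $N$. Its corank at every $\xi\in\overline\K$ is at most $m$. Fewer than $m$ of its rows have degree greater than $k$. Let $\mb A(\theta)$ consist of $m+2$ rows of degree at most $k$. Then $\mb A(\xi)$ has rank at least $2$ for every $\xi$.

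Fix $\xi$ and put $\gamma(\zeta)=\mb A(\xi)(1,\zeta,\dots,\zeta^{2m+1})^T$. The values of $\gamma$ span a space of dimension at least $2$. We claim that the solutions of $c\gamma(\zeta)+\bar c\gamma(\bar\zeta)=0$ form a set of dimension at most $2$ in $\overline\K^4$. There are three cases.
\begin{itemize}
\item If $\gamma(\zeta)$ and $\gamma(\bar\zeta)$ are independent, then $c=\bar c=0$.
\item If they span a line, then $(\zeta,\bar\zeta)$ lies on a fixed curve and $(c,\bar c)$ lies on a line.
\item They both vanish for only finitely many $(\zeta,\bar\zeta)$.
\end{itemize}
As $\xi$ varies, these sets stay within a variety of dimension at most $3$. Since $\K$ is infinite, there is a row $w$ over $\K$ of the form \eqref{eq:V} with $\mb A(\xi)w^T\ne0$ for all $\xi$.

The entries of $\mb Aw^T$ then have greatest common divisor $1$ and degree at most $k$. So $\mb b\mb Aw^T=1$ for some row $\mb b$ of degree at most $k$. Put $\mb p=\mb b\mb A\in\mathcal A$ and $\phi(\mb g)=\sum_ip_i(\theta)g_i\bmod x^k$. Since $\deg\mb p\le2k$, this depends only on $\mb g\bmod x^{3k}$, and it satisfies \eqref{eq:phi}.

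\emph{Step 2.} We prove the following by induction on $j$. Let $T\subseteq T_S$ be a subspace on which $\mb f\mapsto(f_1,\dots,f_j)\bmod x^k$ is injective. Then $\mb f\mapsto\mb f\mb V\bmod x^{3k}$ is injective on $T$ for some $\mb V$ of the form \eqref{eq:V} whose rows after the $j$th are zero.

For $j=0$ we have $T=0$. For $j\ge1$, put $T_0=\{\mb f\in T:f_j\equiv0\bmod x^k\}$. The case $j-1$ gives a matrix $\mb V_0$ that works for $T_0$. Take $w$ and $\phi$ from Step 1, and replace the zero row $j$ of $\mb V_0$ by $\varepsilon w$. The new map is
\[
\mb f\mapsto\mb f\mb V_0+\varepsilon f_jw\bmod x^{3k}.
\]
It is injective on $T_0$ for $\varepsilon=0$, and hence for all but finitely many $\varepsilon\in\K$. For $\varepsilon\ne0$, applying $\phi$ shows that its kernel on $T$ lies in $T_0$. This completes the induction.

Since $k\ge13ne$, Lemma~\ref{lem:tails} allows us to take $j=\beta$ and $T=T_S$.
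\end{proof}

\subsection{Computing Relations of Small Degree}

\begin{defn}
A \emph{$k$-relation} on $S\subseteq C$ is a nonzero element of $\I$ that is supported on $S\cup B$ and has polynomial coefficients of degree at most $k$. The set $S$ is \emph{free} if there is no $k$-relation on it.
\end{defn}

The $k$-relations on $S$ are the rows $\mb q\mb Z_S$, where $\mb q\ne0$ is polynomial, $\deg\mb q\le k$ and $\theta^{k+1}(\mb q\mb X_S)=0$. The last expression lies in $T_S$. By Lemma~\ref{lem:tails} a free set satisfies $|S|(k+1)\le N$, and so $|S|<m$.

We build a free set greedily, starting from $S_0=\emptyset$. For $j=1,\dots,n$, let $\mu_j\ge0$ be least such that $S_{j-1}\cup\{\tau_{j,0},\dots,\tau_{j,\mu_j}\}$ is not free. Put
\[
S_j=S_{j-1}\cup\{\tau_{j,i}:i<\mu_j\},\qquad\sigma_j=\tau_{j,\mu_j}.
\]
Each $S_j$ is free, so the total excess in order is $\sum_j\mu_j=|S_n|<m$.

Every $k$-relation on $S_j\cup\{\sigma_j\}$ has a nonzero coefficient at $\sigma_j$. Let $\pi_j$ be the greatest common divisor of these coefficients. We call a point \emph{$k$-regular} if no $\pi_j$ vanishes there. All but at most $nk$ points are $k$-regular. The definitions of $S_j$ and $\pi_j$ commute with translations of $x$.

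\begin{lem}\label{lem:compress}
Assume that the origin is $k$-regular. From $\mb Z\bmod x^{5k}$ we can compute the set $S=S_n$, the constant matrix $\mb Z_S(0)$, and for each $j$ a $k$-relation $\mb P_j$ on $S_j\cup\{\sigma_j\}$ whose coefficient $p_j$ at $\sigma_j$ satisfies $p_j(0)\ne0$. The cost is $\sO(nrN)$, and the probability of error is $O((n+m)mN/|\R|)$.
\end{lem}
\begin{proof}
Draw one matrix $\mb V$. To test a set $S'$ with $|S'|\le m$, compute an order basis for the rows $(\mb q,\mb p)$ with
\[
\mb q\,\mb X_{S'}\mb V\equiv\mb p\bmod x^{4k+1}.
\]
A row $\mb q$ of degree at most $k$ extends to a solution of degree at most $k$ exactly when $\theta^{k+1}(\mb q\mb X_{S'})\mb V\equiv0\bmod x^{3k}$. The extension is then unique. Suppose that $\mb V$ has the property of Lemma~\ref{lem:proj} for $S'$. Then the nonzero solutions of degree at most $k$ correspond to the $k$-relations on $S'$. So $S'$ is free exactly when the order basis has no row of degree at most $k$.

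Find each $\mu_j$ by doubling and bisection, never letting the tested set exceed $m$ elements. This takes $O(n+m)$ tests in all, and also at most $O(n\log(2m))$ tests. The sequence of tests made when all answers are correct does not depend on $\mb V$. A union bound gives the stated probability.

Some $k$-relation on $S_j\cup\{\sigma_j\}$ has a coefficient at $\sigma_j$ that is nonzero at the origin. Hence some row of the order basis of degree at most $k$ has this property. Its part $\mb q$ gives $\mb P_j=\mb q\mb Z_{S_j\cup\{\sigma_j\}}\bmod x^{k+1}$.

It remains to count the cost. The search uses only the rows $\mb z_{\tau_{j,i}}$ with $i\le2\mu_j$ and $i<m$. They require at most $2m$ steps of \eqref{eq:rec}, each costing $\sO(nrk)$. Each step loses one term of precision, so all these rows are known modulo $x^{4k+1}$. Multiplying their parts on $B$ by $\mb V$ costs $\sO((n+m)rk)$. The order bases cost $\sO(nm^\omega k)$ by Theorem~\ref{thm:poly}(b), and the rows $\mb P_j$ cost $\sO(nmrk)$. By \eqref{eq:budget} the total is $\sO(nrN)$.
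\end{proof}

\begin{exmp}\label{ex:2}
To illustrate the construction, take $k=1$ in Example~\ref{ex:1}, although this is below $k_0$. We have $\mu_1=0$ and $\mb P_1=y\mb Z_1=(y,-\partial,0)$. The set $\{\partial^2\mb e_2\}$ is free, since $y\mb Z_2$ has degree $2$. One more order removes the denominator:
\[
\mb P_2=(\partial+y^{-1})\mb Z_2=(0,\ \partial^3-y\partial-2,\ y\partial+2).
\]
Thus $\mu_2=1$ and $S=\{\partial^2\mb e_2\}$. \qed
\end{exmp}

\subsection{Increasing the Precision}

The rows $\mb P_j$ are exact. We now recover $\mb Z$ from them to a higher precision, using fewer than $m$ solutions of a first order system.

\begin{lem}\label{lem:extend}
From the output of Lemma~\ref{lem:compress} we can compute $\mb Z\bmod x^{10k}$ deterministically in $\sO(nrN)$ operations.
\end{lem}
\begin{proof}
Let $\mb y$ be a row supported on $S\cup B$. The only other monomials that can occur in $\partial\mb y$ are $\sigma_1,\dots,\sigma_n$ and $\partial^{3r}\mb e_{n+1}$. The coefficient $c_j(\mb y)$ of $\sigma_j$ in $\partial\mb y$ is the coefficient of $\partial^{\delta_j+\mu_j-1}\mb e_j$ in $\mb y$, or zero if $\delta_j+\mu_j=0$. Let $\nabla\mb y$ be the row
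\[
\partial\mb y-\sum_{j=1}^n\frac{c_j(\mb y)}{p_j}\mb P_j
\]
with its term in $\partial^{3r}\mb e_{n+1}$ deleted. It is again supported on $S\cup B$.

On coefficient vectors, $\nabla\mb y=\mb y'+\mb y\mb A$ for a square matrix $\mb A$. Its entries are power series because $p_j(0)\ne0$. The product $\mb y\mb A$ consists of a shift of the entries of $\mb y$ and $n$ multiples of the rows $\mb P_j/p_j$. It can be computed modulo $x^\ell$ in $\sO(nr\ell)$ operations.

If $\mb y\in\I$, then the deleted term is zero by \eqref{eq:last}, and so $\nabla\mb y\in\I$. The elements of $\I$ supported on $S\cup B$ are spanned by the rows of $\mb Z_S$. Hence
\[
\mb Z_S'+\mb Z_S\mb A=\mb\Gamma\mb Z_S
\]
for some matrix $\mb\Gamma$. Its entries are power series, since the columns of $\mb Z_S$ indexed by $S$ form an identity matrix. Let $\mb\Phi$ be the series solution of $\mb\Phi'=-\mb\Phi\mb\Gamma$ with $\mb\Phi(0)=\mb I$. Then $\mb Y=\mb\Phi\mb Z_S$ satisfies
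\begin{equation}\label{eq:ode}
\mb Y'=-\mb Y\mb A,\qquad\mb Y(0)=\mb Z_S(0).
\end{equation}

All the data in \eqref{eq:ode} are known, although $\mb\Gamma$ is not. We solve it modulo $x^{10k}$, one row at a time, by the usual divide and conquer method \cite{BCOSSS07}. That is, we compute the first half of a range of coefficients, add its contribution to the second half by one product with $\mb A$, and recurse on the second half. Each row costs $\sO(nrk)$, so $\mb Y$ costs $\sO(mnrk)$.

The columns of $\mb Y$ indexed by $S$ form $\mb\Phi$, which we invert in $\sO(m^3k)$ operations. Now $\mb Z_S=\mb\Phi^{-1}\mb Y$, and we need only $n$ combinations of its rows. If $\mu_j>0$, then $\mb Z_j$ is one of the rows. If $\mu_j=0$, let $\mb q_j$ be the part of $\mb P_j$ on $S$. Then
\[
\mb Z_j=p_j^{-1}\bigl(\mb P_j-(\mb q_j\mb\Phi^{-1})\mb Y\bigr).
\]
In either case $\mb Z_j$ costs $\sO(mrk)$. The total is $\sO(nrN)$ by \eqref{eq:budget}.
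\end{proof}

\begin{exmp}
In Example~\ref{ex:2} we have $\nabla\mb Z_2=\partial\mb Z_2-\mb P_2=-y^{-1}\mb Z_2$. The solution of \eqref{eq:ode} is therefore
\[
\mb Y=y\mb Z_2=(0,\ y\partial^2-\partial-y^2,\ y^2).
\]
Its coefficient at $\partial^2\mb e_2$ is $\mb\Phi=y$, the denominator that was absent from $\mb P_2$. \qed
\end{exmp}

\subsection{The Algorithm}\label{sub:alg}

Algorithm~\ref{alg} combines these steps. If it meets a situation that the lemmas exclude, such as a kernel of the wrong dimension, it stops and reports failure. The cost bounds therefore hold for every choice of the random elements.

\begin{algorithm}[t]
\caption{$\operatorname{DifferentialHermite}(\mb F,\mb v)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mb F$ nonsingular, of order at most $d$ and degree at most $e$, with $e\ge d\ge1$; a cyclic column $\mb v$ of order less than $d$ and degree less than $r$.
\ENSURE $[\,\mb H,\ \mb U\mb v\,]$, except with probability $O(nrN/|\R|)$.
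\STATE Draw $a\in\R$ and replace $x$ by $x+a$ in $\mb F$ and $\mb v$;
\STATE $k:=k_0$; compute $\delta_1,\dots,\delta_n$ and $\mb Z\bmod x^{5k}$ by Theorem~\ref{thm:first};
\LOOP
\STATE compute $S$, $\mb Z_S(0)$ and $\mb P_1,\dots,\mb P_n$ by Lemma~\ref{lem:compress};
\STATE \textbf{if} $k\ge N$ \textbf{then return} the rows $p_j^{-1}\mb P_j$, with $x$ replaced by $x-a$;
\STATE compute $\mb Z\bmod x^{10k}$ by Lemma~\ref{lem:extend}; $k:=2k$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\K$ have characteristic zero. Let $\mb F\in\K[x][\partial]^{n\times n}$ be nonsingular, of order at most $d$ and degree at most $e$, where $e\ge d\ge1$. There are Monte Carlo algorithms, drawing from a finite set $\R\subset\K$, that compute
\begin{enumerate}
\item[(a)] the Hermite form $\mb H$ in $\sO(n^4d^2e)$ operations in $\K$, with error probability $O(n^4d^2e/|\R|)$;
\item[(b)] both $\mb H$ and $\mb U$ in $\sO(n^5d^2e)$ operations in $\K$, with error probability $O(n^5d^2e/|\R|)$.
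\end{enumerate}
\end{thm}
\begin{proof}
(a) Draw $\mb v$ as in Lemma~\ref{lem:cyclic} and run Algorithm~\ref{alg}. Suppose that $\mb v$ is cyclic. The values of $k$ lie between $k_0$ and $2N$, and their sum is at most $4N$. By Lemma~\ref{lem:orders}(c), all but $2nre+4nN$ choices of $a$ make the new origin ordinary and $k$-regular for every $k$ used. Over all rounds we have $\sum m=O(\sqrt r)$ and $\sum m^2=O(r)$. The error probabilities in Lemma~\ref{lem:compress} therefore sum to $O(nrN/|\R|)$. This also covers the choices of $\mb v$ and $a$.

If no error occurs, each round starts with the correct $\mb Z\bmod x^{5k}$. In the last round $m=1$. Then $S=\emptyset$, every $\mu_j$ is zero, and $\mb P_j=p_j\mb Z_j$. So the output is correct.

Line 2 costs $\sO(nr^{\omega-1}k_0)=\sO(n^2r^{\omega-1/2}e)$, which is in $\sO(nrN)$ because $\omega\le5/2$. There are $O(\log(2r))$ rounds, each costing $\sO(nrN)$. The output has $O(nr)$ coefficients of degree $O(N)$. Translating them and reducing them to lowest terms also costs $\sO(nrN)$. Finally, $nrN=12n^4d^2e$.

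(b) Run the algorithm with each of the columns $\mb v,\mb v+\mb e_1^T,\dots,\mb v+\mb e_n^T$. Lemma~\ref{lem:cyclic} applies to each of them. Column $j$ of $\mb U$ is $\mb U(\mb v+\mb e_j^T)-\mb U\mb v$.
\end{proof}

\begin{cor}\label{cor:gcd}
Let $\K$ have characteristic zero, and let $L_1,L_2\in\K[x][\partial]$ be nonzero, of order at most $d$ and degree at most $e$, where $e\ge d\ge1$. A Monte Carlo algorithm computes their GCRD with B\'ezout cofactors, and their LCLM with its cofactors, in $\sO(d^2e)$ operations in $\K$. Its error probability is $O(d^2e/|\R|)$.
\end{cor}
\begin{proof}
Take $\mb F=\left[\begin{smallmatrix}L_1&L_1\\L_2&0\end{smallmatrix}\right]$. Its row module consists of the rows $(u_1L_1+u_2L_2,\ u_1L_1)$. Hence $h_{11}$ generates $\D L_1+\D L_2$, and $h_{22}$ generates $\D L_1\cap\D L_2$. The rows of $\mb U$ give the cofactors.
\end{proof}

\section{Size of the Hermite Normal Form}\label{sec:size}

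By Lemma~\ref{lem:orders}, $\mb H$ has $O(n^2d)$ coefficients and $\mb U$ has $O(n^3d)$, all of degree $O(n^2de)$. We show that these bounds are attained together. The proof builds a commutative example and then deforms it.

\begin{thm}\label{thm:size}
Let $\K$ have characteristic zero, let $n\ge2$ and $d,e\ge1$, and put $\nu=\binom n2de$. There is a nonsingular $\mb F\in\K[x][\partial]^{n\times n}$, of order at most $d$ and degree at most $e$, with the following property. At least $n(n-1)d$ coefficients of $\mb H$, and at least $n(n-1)^2d$ coefficients of $\mb U$, have in lowest terms a denominator of degree at least $\nu$ and a numerator of degree at least $\nu-e$. In particular the dense sizes of $\mb H$ and $\mb U$ are $\Omega(n^4d^2e)$ and $\Omega(n^5d^2e)$.
\end{thm}
\begin{proof}
\emph{A commutative example.} Let $z$ commute with $x$, let $r=nd$, and put
\[
a_i=(z+\alpha_i)^d-\beta_i^dx^e\qquad(1\le i\le n),
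\]
with the $\alpha_i$ distinct and the $\beta_i$ nonzero. The common zeros of $a_i$ and $a_j$ are given by
\[
z+\alpha_j=\beta_js,\qquad x^e=s^d,\qquad s=\frac{\alpha_i-\alpha_j}{\zeta\beta_i-\beta_j},\qquad\zeta^d=1 .
\]
Distinct triples $(i,j,\zeta)$ with $i<j$ give distinct rational functions $s^d$ of the parameters. Choose the parameters in $\K$ so that their values are defined and distinct. We obtain a set $\Xi\subset\overline\K\setminus\{0\}$ of $\nu$ values of $x$. For $\xi\in\Xi$ the polynomials $a_i(\xi,z)$ are squarefree. Exactly one pair of them has a common root, and that pair has only one.

Let $\mb F_0$ have rows $a_i\mb e_i$ for $i<n$ and last row $(a_n,\dots,a_n,z^d)$. Its coefficient of $z^d$ is constant and invertible. The quotient $M$ of $\overline\K[x,z]^{1\times n}$ by its rows is thus free of rank $r$ over $\overline\K[x]$. The maximal minors of its first $n-1$ columns are $\pm\prod_{l\ne i}a_l$. Their greatest common divisor in $z$ is $1$ over $\K(x)$, and has degree $1$ at each $\xi\in\Xi$. So $\mb e_n$ generates $M$ over $\overline\K(x)[z]$, but it generates a submodule of dimension only $r-1$ in $M/(x-\xi)M$.

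Let $\mb H_0=\mb U_0\mb F_0$ be the Hermite form over $\K(x)[z]$. Its first $n-1$ rows are $\mb e_i+h_i\mb e_n$ with $\deg_zh_i<r$, and its last diagonal entry has degree $r$. Fix $\xi\in\Xi$. Some $h_i$ has a pole at $\xi$, since otherwise $\mb e_n$ would generate $M/(x-\xi)M$. Multiply $\mb e_i+h_i\mb e_n$ by the least power of $x-\xi$ that clears this pole, and set $x=\xi$. This gives a nonzero polynomial in $z$ that annihilates $\mb e_n$ in $M/(x-\xi)M$, so its degree is $r-1$. Hence the coefficient of $z^{r-1}$ in $h_i$ has a pole at $\xi$. Since $\mb H_0=\mb U_0\mb F_0$, row $i$ of $\mb U_0$ has a pole at $\xi$ in a coefficient of $z^b$ for some $b\ge r-d-1$.

\emph{Spreading the poles.} Replace $\mb F_0$ by $A^{-1}\mb F_0(x,z+\lambda)D^{-1}$, where $A$ and $D=\diag(A_1,1)$ are constant invertible matrices. The Hermite form becomes $D\mb H_0(x,z+\lambda)D^{-1}$, and the multiplier becomes $D\mb U_0(x,z+\lambda)A$. In the first $n-1$ rows, mark the coefficients of $z^a$ with $a<r$ in the last column of the form, and those with $a<r-d$ in the multiplier. Their numbers are as in the statement. By the last paragraph, the polar part at $\xi$ of each marked coefficient is a nonzero polynomial in $\lambda$ and the entries of $A$ and $A_1$. For a suitable choice over $\K$, all marked coefficients have poles at all points of $\Xi$.

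Next choose $\gamma\in\K$ that is neither a zero nor a pole of a marked coefficient, and substitute $\gamma+1/x$ for $x$. Each marked coefficient now has at least $\nu$ nonzero poles, and its numerator and denominator have equal degrees. Multiplying the matrix by $x^e$ gives a polynomial matrix $\mb F_1$ of degree at most $e$. This leaves the Hermite form unchanged and divides the multiplier by $x^e$. So the marked coefficients for $\mb F_1$ satisfy the degree bounds in the statement. The coefficient of $z^d$ in $\mb F_1$ is invertible over $\K(x)$, so its multiplier has degree at most $r-d$ in $z$.

\emph{Deformation.} Let $\mb F=\mb F_1(x,\varepsilon\partial)$, with coefficients written on the left, and expand operators in powers of $z=\varepsilon\partial$. Map a row $\mb u$ of order at most $r-d$ to the coefficients of $\mb u\mb F$ at the monomials of order at most $r$ other than $\mb e_n,\dots,z^{r-1}\mb e_n$. The matrix of this map is square, with entries in $\K[x,\varepsilon]$. At $\varepsilon=0$ it becomes the corresponding matrix for the commutative $\mb F_1$, which is nonsingular.

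For all but finitely many $\varepsilon\in\K\setminus\{0\}$ it is therefore nonsingular. Solving the system gives rows $\mb u\mb F$ that equal $\mb e_1,\dots,\mb e_{n-1},z^r\mb e_n$ up to combinations of $\mb e_n,\dots,z^{r-1}\mb e_n$. The quotient by these rows has dimension $r$. So does the quotient by $\mb F$, whose leading coefficient is invertible. Hence these rows are the Hermite form of $\mb F$, up to a constant factor in the last row.

Up to a power of $\varepsilon$, each marked coefficient is thus a fraction in $\K(x,\varepsilon)$ whose reduced denominator divides the determinant of the system. At $\varepsilon=0$ it specializes to the marked coefficient for $\mb F_1$. Its reduced numerator and denominator therefore have degrees in $x$ at least $\nu-e$ and $\nu$. For all but finitely many $\varepsilon\in\K$ they keep their degrees and remain coprime.
\end{proof}

\section{Conclusion}

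In characteristic zero, and when the degree bound is at least the order bound, the Hermite form of a nonsingular matrix of differential operators can be computed in a number of field operations softly linear in its worst-case size. The same holds for its multiplier. Subcubic matrix multiplication is needed only for the first approximation.

Several questions remain. Our algorithm is Monte Carlo, and checking $\mb U\mb F=\mb H$ by multiplication costs more than computing $\mb U$ and $\mb H$. We do not know a Las Vegas or deterministic algorithm with the same cost. We have not reached the output size when $e$ is much smaller than $d$, and we have not studied bit complexity. The last diagonal entry alone has size $O(n^3d^2e)$. Computing it at that cost would give an optimal way to uncouple one unknown of a system, improving on \cite{BCP13}. Finally, it would be useful to have analogous results for recurrence operators.

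\begin{thebibliography}{99}

\bibitem{BBH12} A. Benoit, A. Bostan and J. van der Hoeven. Quasi-optimal multiplication of linear differential operators. In \emph{Proc. FOCS 2012}. arXiv:1208.3639.

\bibitem{BNP26} J. Berthomieu, V. Neiger and H. Passe. Computing submatrices of the Hermite normal form of a structured polynomial matrix. arXiv:2602.08027, 2026.

\bibitem{BCL08} A. Bostan, F. Chyzak and N. Le Roux. Products of ordinary differential operators by evaluation and interpolation. In \emph{Proc. ISSAC 2008}, pages 23--30.

\bibitem{BCLS12} A. Bostan, F. Chyzak, Z. Li and B. Salvy. Fast computation of common left multiples of linear ordinary differential operators. In \emph{Proc. ISSAC 2012}, pages 99--106.

\bibitem{BCOSSS07} A. Bostan, F. Chyzak, F. Ollivier, B. Salvy, \'E. Schost and A. Sedoglavic. Fast computation of power series solutions of systems of differential equations. In \emph{Proc. SODA 2007}.

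\bibitem{BCP13} A. Bostan, F. Chyzak and \'E. de Panafieu. Complexity estimates for two uncoupling algorithms. In \emph{Proc. ISSAC 2013}. arXiv:1301.5414.

\bibitem{CJKS13} S. Chen, M. Jaroschek, M. Kauers and M. F. Singer. Desingularization explains order-degree curves for Ore operators. In \emph{Proc. ISSAC 2013}.

\bibitem{CK02} R. C. Churchill and J. J. Kovacic. Cyclic vectors. In \emph{Differential Algebra and Related Topics}, pages 191--218. World Scientific, 2002.

\bibitem{Cop36} F. T. Cope. Formal solutions of irregular linear differential equations. Part II. \emph{Amer. J. Math.}, 58:130--140, 1936.

\bibitem{CW90} D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem{EGGSV07} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. In \emph{Proc. ISSAC 2007}.

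\bibitem{Gai26} L. Gaillard. Degree bounds for linear differential equations and recurrences. arXiv:2601.08522, 2026.

\bibitem{GK13} M. Giesbrecht and M. S. Kim. Computing the Hermite form of a matrix of Ore polynomials. \emph{J. Algebra}, 376:341--362, 2013. arXiv:1109.3656.

\bibitem{GJV03} P. Giorgi, C.-P. Jeannerod and G. Villard. On the complexity of polynomial matrix computations. In \emph{Proc. ISSAC 2003}.

\bibitem{GS11} S. Gupta and A. Storjohann. Computing Hermite forms of polynomial matrices. In \emph{Proc. ISSAC 2011}.

\bibitem{vdH16} J. van der Hoeven. On the complexity of skew arithmetic. \emph{Appl. Algebra Engrg. Comm. Comput.}, 27(2):105--122, 2016.

\bibitem{LNZ17} G. Labahn, V. Neiger and W. Zhou. Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix. \emph{J. Complexity}, 42:44--71, 2017.

\bibitem{Shi89} A. B. Shidlovskii. \emph{Transcendental Numbers}. De Gruyter, 1989.

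\bibitem{Vil18} G. Villard. On computing the resultant of generic bivariate polynomials. In \emph{Proc. ISSAC 2018}.

\bibitem{ZL16} W. Zhou and G. Labahn. A fast, deterministic algorithm for computing a Hermite normal form of a polynomial matrix. arXiv:1602.02049, 2016.

\bibitem{ZLS12} W. Zhou, G. Labahn and A. Storjohann. Computing minimal nullspace bases. In \emph{Proc. ISSAC 2012}.

\end{thebibliography}

\end{document}
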